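\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage,setspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{\textbf{A low-degree gap between strong and weak balance\\ in heterogeneous signed networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Balance theory describes the communities of a signed network without a parametric model: edges tend to be positive within a community and negative between communities. We ask whether this is enough for efficient community detection when the graph is arbitrary and the signs are independent, with heterogeneous biases bounded away from zero. If each community has edge connectivity a large multiple of $\log n$, exact recovery is statistically possible. Under strong balance, polylogarithmic connectivity suffices in polynomial time. Our main result is a computational barrier under weak balance with only ten communities of nearly equal size. For any $\kappa<1/9$ and any $d$ between a power of $\log n$ and a small power of $n$, we construct networks of maximum degree at most $2d$ whose communities are $d^{\kappa}$-edge-connected with high probability, yet no polynomial of degree $n^{c/\log d}$ in the signs does asymptotically better than ignoring the signs. The exponent $1/9$ tends to $1/2$ as the fixed number of communities increases, and a polynomial-time algorithm shows that $1/2$ is the limit for the cut condition that these networks satisfy. The lower bound concerns low-degree polynomials, and the cases of three to nine communities remain open.
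\end{abstract}

\noindent\textbf{Keywords:} Balance theory, exact recovery, low-degree polynomials, signed networks, statistical--computational gap

\section{Introduction}

Many networks record whether a relationship is friendly or hostile, in addition to whether it exists. The main organizing principle for such signed networks is balance theory \citep{heider1946,cartwright1956}. Strong balance divides the nodes into two camps, with positive edges inside each camp and negative edges between them. Weak balance \citep{davis1967} allows any number of mutually hostile camps. Observed signs are noisy, so both notions have been recast in terms of probabilities, by \citet{tang2025} for strong balance and by \citet{wang2025} for both. In the latter formulation, two nodes share a community exactly when a positive edge between them is more likely than a negative one.

This formulation defines the communities under any amount of heterogeneity. Methods with guarantees nevertheless tend to add a parametric model, such as a signed stochastic block model \citep{wang2022,chen2026}, a latent space model \citep{tang2025}, or the signed block $\beta$-model of \citet{wang2025}. It is natural to ask whether the model is needed, and whether the answer is the same under strong and weak balance.

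Existing results suggest that computation should be no obstacle when the number $K$ of communities is fixed. In block models with fixed $K$, the threshold for exact recovery is attained in polynomial time \citep{abbe2015,yun2016}, and the gap predicted for weak recovery in the symmetric model is a constant factor in the degree \citep{decelle2011}. The larger gaps in that model arise when $K$ grows with the number of nodes \citep{chenxu2016,luo2024,sohn2025}. On general graphs, the two-community problem has been studied by \citet{abbe2014} and \citet{chen2016}, and \citet{guruswami2023} identify almost all of the corrupted signs in polynomial time once the average degree is polylogarithmic. For more communities, \citet{mathieu2010} treat the complete graph and \citet{makarychev2015} give approximation guarantees on arbitrary graphs. These works do not determine whether a bounded number of well-connected communities can always be found efficiently.

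In this paper, we answer this question in the negative for low-degree polynomials, a standard proxy for efficient algorithms \citep{hopkins2017,schramm2022}. We construct weak-balanced networks with $K=10$ in which every sign is correct with probability at least $5/8$, and the connectivity of the communities can be taken larger than every power of $\log n$. Exhaustive search recovers the communities exactly, while low-degree polynomials extract asymptotically nothing from the signs (Theorem~\ref{thm:lower}). To our knowledge, no such gap was known for a fixed number of well-connected communities. Two upper bounds, built from established tools, calibrate this result. Logarithmic connectivity suffices statistically for every $K$ (Proposition~\ref{prop:stat}). In polynomial time, polylogarithmic connectivity suffices under strong balance, and a cut condition with exponent $1/2$ suffices under weak balance (Theorem~\ref{thm:alg}). The lower bound applies to every smaller exponent once $K$ is a large enough constant.

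\paragraph{Notations.} Let $[n]=\{1,\dots,n\}$, let $\mathbf 1(\cdot)$ be the indicator function, and let $\|\cdot\|$ be the Euclidean norm of a vector or the operator norm of a matrix. The number of edges between disjoint node sets $S$ and $S'$ is $e(S,S')$. A graph is $\lambda$-edge-connected if each of its cuts has at least $\lambda$ edges. For variables $V_e$ indexed by edges and an edge set $H$, we write $V^H=\prod_{e\in H}V_e$. An edge set is even if every node has even degree in it. A trail is a walk that repeats no edge.

\section{Signed network and cohesive communities}

As in \citet{wang2025}, the entries $a_{ij}\in\{1,-1,0\}$, $i<j$, are independent with probabilities $(p^+_{ij},p^-_{ij},p^0_{ij})$. Let $G$ be the graph on $[n]$ formed by the nonzero entries. We condition on $G$ throughout. The signs $a_e$ of its edges are then independent, with unknown means $\mu_e=(p_e^+-p_e^-)/(p_e^++p_e^-)$. Let $\sigma:[n]\to[K]$ be the community membership. An edge is \emph{friendly} if its ends share a community and \emph{hostile} otherwise, whatever its observed sign.

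\begin{definition}[Balance with a margin]\label{def:margin}
The network is balanced with margin $h\in(0,1]$ if $\mu_e\ge h$ on friendly edges and $\mu_e\le-h$ on hostile edges. It is strong-balanced if $K=2$ and weak-balanced if $K\ge3$.
\end{definition}

Definition~\ref{def:margin} is a quantitative form, on the edges of $G$, of the partitions in Propositions 1 and 2 of \citet{wang2025}. It is the noise condition of \citet{massart2006}, and it puts no other restriction on the means. We also need each community to be held together by its friendly edges. For a subset $S$ of a community, let $\out(S)$ be the number of hostile edges with an end in $S$.

\begin{definition}[Cohesion]\label{def:cohesion}
Let $L\ge1$ and $0\le\kappa\le1/2$. The communities are $(L,\kappa)$-cohesive if, for every community $C$ and every nonempty $S\subsetneq C$,
\[
e(S,C\setminus S)\ \ge\ L\cdot\max\Big\{L,\ \min\{\out(S),\out(C\setminus S)\}^{\kappa}\Big\}.
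\]
\end{definition}

With $\kappa=0$, Definition~\ref{def:cohesion} says that each community is $L^2$-edge-connected. A positive $\kappa$ asks for more friendly edges where there are many hostile ones. Cohesion excludes the degenerate case of communities without internal edges, in which the problem is graph coloring. In the absence of noise, cohesive communities are simply the components of the positive edges.

\begin{proposition}\label{prop:stat}
Let $n\ge3$. Suppose the network is balanced with margin $h$ and its communities are $(L,0)$-cohesive with $L^2\ge48h^{-2}\log n$. With probability at least $1-3n^{-2}$, the true partition is the unique maximizer, over all partitions $\mathcal Q$ of $[n]$, of
\[
\sum_{e\text{ inside a block of }\mathcal Q}a_e+\frac{4\log n}{h}\,|\mathcal Q|.
\]
\end{proposition}

Proposition~\ref{prop:stat} shows that the hostile edges have no statistical cost, however numerous they are, and that $K$ need not be known. The next section shows that they have a computational cost.

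\section{Hidden height model}\label{sec:model}

The construction has an even number $K=2k\ge10$ of communities, a degree parameter $d$, and two constants $\eta\in(0,1/10)$ and $b>0$. We assume that $n/K$ is a power of two. Set
\[
\ell=\lceil b\log d\rceil,\qquad w=\frac{\eta^2\ell}{k},\qquad g=\Big\lfloor\frac{\log n}{10\log(4d)}\Big\rfloor,
\]
and let $N$ be the largest power of two with $k(2N)^\ell\le n^{\eta/24}$.

We first describe the graph. A \emph{type} is an element
\[
\omega=\big(\phi,(x_1,y_1),\dots,(x_\ell,y_\ell)\big)\quad\text{of}\quad\Omega=\mathbb Z_k\times([N]\times\{\pm1\})^\ell .
\]
Let $\bm P$ be the symmetric Markov kernel on $\Omega$ that redraws $\phi$ uniformly with probability $d^{-3}$ and redraws each $(x_j,y_j)$ uniformly with probability $\eta$, all independently. The nodes lie on two sides $\iota\in\{0,1\}$, and each side has $m=n/(2|\Omega|)$ nodes of every type. In the random graph $G_0$, two nodes on opposite sides with types $\omega$ and $\omega'$ are joined independently with probability $dP(\omega,\omega')/m$. The graph $G$ is obtained by deleting every edge of $G_0$ that lies on a cycle of length less than $g$.

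We next describe the communities. Draw $\bm s\in\{\pm1\}^{\ell\times N}$ and $\bm z\in\{\pm1\}^n$ uniformly, independently of each other and of $G_0$. A node $u$ of type $\omega$ on side $\iota$ has \emph{height} and \emph{color}
\[
\theta_{\bm s}(\omega)=\frac12\sum_{j=1}^\ell y_j\,s_{j,x_j},\qquad
\operatorname{col}_{\bm s}(u)=\phi+\Big\lfloor\frac{\theta_{\bm s}(\omega)}{w}+\frac{\iota k}{2}\Big\rfloor \pmod k .
\]
Its community is $\sigma(u)=(\operatorname{col}_{\bm s}(u),z_u)$. A pair of nodes on opposite sides is \emph{active} if the two have the same color. This depends only on $\bm s$ and on their types and sides. Given $(\bm s,\bm z)$, the signs on $G$ are independent with
\begin{equation}\label{eq:means}
\mu_{uv}=-\frac14+\frac12\,z_uz_v\,\mathbf 1(uv\text{ is active}).
\end{equation}
Friendly edges have mean $1/4$, and hostile edges have mean $-1/4$ or $-3/4$. The network is therefore always balanced with margin $1/4$.

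The model has two essential features. First, the height usually changes little along an edge, whereas an active edge needs a jump of almost half the period $kw$, apart from the rare changes of $\phi$. Active edges are thus a large deviation, with probability $\delta$ a negative power of $d$, although there are only $k$ colors. Second, the two noise levels in \eqref{eq:means} give active and inactive edges the same average sign. The factors $z_uz_v$ then survive averaging only along cycles. Roughly, each node has $d\delta$ active edges, while two independent copies of $\bm s$ share $d\delta^2$ of them. When $d\delta^2\ll1\ll d\delta$, the communities are well connected, but the shared edges contain almost no cycles.

\subsection{Computational lower bound}

Let $M_{uv}=\mathbf 1(\sigma(u)=\sigma(v))$. For a fixed $G$, the symbols $\bbE$ and $\Var$ refer to $(\bm s,\bm z)$ and the signs. The symbols $\bbE_0$ and $\Var_0$ refer to independent signs of mean $-1/4$, which is a balanced network in which no two nodes are friends. Define
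\[
\kappa_K=1-\frac{(K-2)^2}{2(K-4)^2},
\]
so that $\kappa_{10}=1/9$ and $\kappa_K$ increases to $1/2$.

\begin{theorem}\label{thm:lower}
Fix an even $K\ge10$ and $0\le\kappa<\kappa_K$. There are constants $\eta,b,c>0$ with the following property. Let $n$ be sufficiently large with $n/K$ a power of two, let $(\log n)^{4/c}\le d\le n^c$, and put $D=n^{c/\log d}$. With probability $1-o(1)$, the graph $G$ has maximum degree at most $2d$ and satisfies the following.

(i) With probability $1-o(1)$ over $(\bm s,\bm z)$, the $K$ communities have size $(1+o(1))n/K$, are $d^\kappa$-edge-connected, and are $(d^c,\kappa)$-cohesive.

(ii) For all polynomials $f_{uv}$ of degree at most $D$ in the signs,
\[
\sum_{u<v}\bbE\,(f_{uv}-M_{uv})^2\ \ge\ (1-n^{-c})\sum_{u<v}\Var(M_{uv})\ \ge\ \frac{n^2}{5K}.
\]

(iii) Every polynomial $f$ of degree at most $D$ in the signs satisfies
\[
|\bbE f-\bbE_0f|\le n^{-c}\sqrt{\Var_0 f}.
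\]
The coefficients of the polynomials may depend arbitrarily on $G$ and on the types and sides of the nodes.
\end{theorem}

By part (i) and Proposition~\ref{prop:stat}, the communities can be recovered exactly with probability $1-o(1)$. Part (ii) says that polynomials of degree $D$ do asymptotically no better than the best estimator that never looks at the signs. Part (iii) says that they cannot even detect that the network has communities. The choice $\log d=\sqrt{c\log n}$ gives $D=d$, so that both the degree of the polynomials and the connectivity exceed every power of $\log n$. A polylogarithmic $d$ gives $D=n^{c'/\log\log n}$ for some $c'>0$. An odd $K\ge11$ is covered, with exponent $\kappa_{K-1}$, by adding an isolated node as one more community.

Several ingredients have precedents. Product noise kernels are used in the hardness of coloring \citep{dinur2009}, heterogeneous noise is used to cancel low moments in learning theory \citep{diakonikolas2022}, and the deletion of short cycles goes back to \citet{erdos1959}. The proof also uses the exponential conjugation of \citet{combes1973} and the cumulant bound of \citet{schramm2022}. The new element is the family of periodic height colorings. In each of them every node has many monochromatic edges, while two typical ones share very few.

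\subsection{Computing algorithm}

We now give the matching algorithm. It takes $h$ as input and does not need $K$. It maintains a partition $\mathcal S$ of the nodes into \emph{groups}, initially singletons, and a set $U$ of unread edges, initially all edges. Put
\[
J=\lceil2\log_2n\rceil,\qquad q=\frac1{2J(J+1)},\qquad R=\frac{h^2q}{6000\log n}.
\]
A set $F\subseteq U$ of edges between different groups is viewed as a multigraph on $\mathcal S$. For a matrix $\bm X$ indexed by $\mathcal S$, the entry for the two groups joined by $e$ is written $X_e$. Two operations shrink $F$.

\emph{Trim.} While some edge has effective resistance greater than $R$ in $F$, delete one such edge from $F$.

\emph{Probe.} Read each edge of $U$ independently with probability $q$. Set $\tilde a_e=a_e/q$ if $e$ is read and $\tilde a_e=0$ otherwise. Find a feasible point within $h/16$ of the optimal value of
\begin{equation}\label{eq:sdp}
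\max\ \sum_{e\in F}\tilde a_eX_e\quad\text{subject to}\quad \bm X\text{ positive semidefinite},\ \ X_{SS}=1,\ \ X_{SS'}\ge0 .
\end{equation}
Remove the read edges from $U$ and $F$, and remove from $F$ all edges with $X_e<1/2$.

The algorithm runs $J$ rounds and returns $\mathcal S$. A round starts with $F$ equal to all edges of $U$ between different groups. It probes once, then trims and probes $J$ times, and finally merges the groups connected by $F$. In the \emph{two-community version}, the first probe of each round is preceded by a trim and omits the constraints $X_{SS'}\ge0$.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C_0$ such that the following holds for any network balanced with margin $h$ and any $L\ge C_0Kh^{-1}\log^3n$.

(i) If the communities are $(L,1/2)$-cohesive, the algorithm returns them exactly with probability $1-O(1/n)$.

(ii) If $K=2$ and the communities are $(L,0)$-cohesive, the two-community version returns them exactly with probability $1-O(1/n)$.

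\noindent Both versions run in polynomial time.
\end{theorem}

Part (ii) shows that the phenomenon in Theorem~\ref{thm:lower} does not occur under strong balance. Part (i) identifies the limiting exponent under weak balance. The networks in Theorem~\ref{thm:lower} have $L=d^c\ge\log^4n$, so a version of part (i) with an exponent below $1/2$ would have to solve them for some fixed $K$. The analysis of the first probe uses Grothendieck's inequality, as in \citet{makarychev2015} and \citet{guedon2016}. The trimmed probes and part (ii) adapt the relative spectral approximation argument of \citet{guruswami2023}.

\section{Discussion}

For well-connected communities with a constant margin, strong and weak balance are both statistically tractable without a parametric model, but only the former is free of a low-degree barrier. This gives a computational reason for structural assumptions, such as the signed block $\beta$-model, in the weak-balanced case. Theorem~\ref{thm:lower} is unconditional as a statement about polynomials. It is evidence, and not a proof, that no polynomial-time algorithm succeeds. We do not know whether a similar gap occurs for $3\le K\le9$, or when all edges have the same noise level.

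\appendix

\section{Proof of Proposition~\ref{prop:stat}}

The following consequence of cut counting is standard \citep{karger1999}.

\begin{lemma}\label{lem:cuts}
Let $n\ge3$. If every cut $(S,S^c)$ of a weighted graph on at most $n$ nodes has weight $v(S)\ge12\log n$, then $\sum_Se^{-v(S)}\le n^{-7}$, where $S$ runs over nonempty proper subsets. Consequently, if a random graph on at most $n$ nodes has independent edges and each cut has expected size at least $96\log n$, then with probability at least $1-n^{-7}$ each cut has at least half its expected size.
\end{lemma}

\begin{proof}
For an integer $t\ge1$, at most $n^{2t}$ cuts have weight within a factor $t$ of the minimum \citep{karger1996}. The sum is therefore at most $2\sum_{t\ge1}n^{2t+2-12t}\le n^{-7}$. By Chernoff's bound, a cut of expected size $v$ falls below $v/2$ with probability at most $e^{-v/8}$, which gives the second claim.
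\end{proof}

Consider a partition $\mathcal Q$. Let its common refinement with the true partition have $K+j$ blocks and cut $W$ friendly edges. Then $\mathcal Q$ arises from the refinement by $t$ pairwise merges, where $|\mathcal Q|=K+j-t$, and $(j,t)=(0,0)$ only for the true partition. Let $\chi_e=1$ on friendly edges and $\chi_e=-1$ on hostile edges. The score of the true partition minus that of $\mathcal Q$ is
\[
\sum_e\chi_ea_e+4h^{-1}(t-j)\log n,
\]
where the sum runs over the at least $W$ edges on which the two partitions disagree. Hoeffding's lemma gives $\bbE e^{-h\chi_ea_e}\le e^{-h^2/2}$. The difference is thus nonpositive with probability at most $e^{-h^2W/2}n^{4(j-t)}$.

Each refinement yields at most $n^{2t}$ partitions by $t$ merges. The refinement is determined by listing all but one of its blocks in each community. These are $j$ sets whose cuts within their communities have total size at most $2W$. By Lemma~\ref{lem:cuts}, the sum of $e^{-h^2W/2}n^{4j}$ over refinements with a given $j$ is at most
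\[
\Big(n^4\sum_C\sum_{\emptyset\ne S\subsetneq C}e^{-h^2e(S,C\setminus S)/4}\Big)^j\le n^{-2j}.
\]
The failure probability is at most $\sum_{(j,t)\ne(0,0)}n^{-2j-2t}\le3n^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Fix $\kappa'\in(\kappa,\kappa_K)$.

\subsection{Two estimates for the types}

Let $\delta$ be the minimum, over $\bm s$, sides and types $\omega$, of the probability that a type drawn from $P(\omega,\cdot)$ and placed on the opposite side forms an active pair with $\omega$. For $\omega$ on side $0$ and $\omega'$ on side $1$, let
\[
B_{\bm s,\bm s'}(\omega,\omega')=P(\omega,\omega')\,\mathbf 1(\text{the pair is active under both }\bm s\text{ and }\bm s').
\]
Call $(\bm s,\bm s')$ \emph{typical} if $|\langle\bm s,\bm s'\rangle|\le\eta\ell N$, where the inner product is entrywise.

\begin{lemma}\label{lem:types}
There are $\eta\in(0,1/10)$ and $b>0$, depending only on $K$ and $\kappa'$, such that for all large $d$ and all $N$,
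\[
\delta\ge d^{\kappa'-1},\qquad\text{and}\qquad\|\bm B_{\bm s,\bm s'}\|\le d^{-1-2\eta}\ \text{ for every typical }(\bm s,\bm s').
\]
\end{lemma}

\begin{proof}
Put $p=\eta/2$, $T=kw/2=\eta p\ell$ and $I=T^2/(2p\ell)=\eta^3\ell/4$. The constants in $O(\eta)$ below are absolute, and $\ell$ is large in terms of $\eta$ and $k$.

\emph{Lower bound on $\delta$.} Under one step of $\bm P$, the coordinate $\phi$ is unchanged with probability at least $1/2$. Independently of this and of each other, the signs $t_j=y_js_{j,x_j}$ flip with probability $p$. When $\phi$ is unchanged, the pair is active exactly when the new height lies in a certain union of intervals of length $w$ and period $2T$. Every real number is within $T-w/2+\eta w$ of a point that lies at depth at least $\eta w$ in one of these intervals. Apply this to the mean of the new height, and let $\Delta$ be the required displacement. Then
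\[
|\Delta|\le(1-1/k+2\eta/k)\,T\le\eta p\ell .
\]

Let $\mathbb Q$ flip $t_j$ with probability $p-t_j\Delta/\ell$ instead. A flip changes the height by $-t_j$, so the mean moves by $\Delta$. The variance is at most $\ell$, and Chebyshev's inequality shows that the event $\mathcal A$ of landing in one of the intervals has $\mathbb Q(\mathcal A)\ge1-k^2/(\eta^6\ell)$. For $|t-p|\le\eta p$ we have $t(1-t)\ge p(1-\eta)^2$. Taylor's formula for the Bernoulli divergence therefore gives
\[
\mathrm{KL}(\mathbb Q\,\|\,\bbP)\le\frac{\Delta^2}{2p\ell(1-\eta)^2}.
\]
By data processing, $\mathrm{KL}(\mathbb Q\,\|\,\bbP)\ge\mathbb Q(\mathcal A)\log(1/\bbP(\mathcal A))-\log2$. Hence
\begin{equation}\label{eq:delta}
\log(1/\delta)\le\big((1-1/k)^2+O(\eta)\big)I .
\end{equation}

\emph{Upper bound on the norm.} The norm of a nonnegative matrix is monotone in its entries. The entries with $\phi\ne\phi'$ are dominated by $d^{-3}$ times a doubly stochastic matrix, so they contribute at most $d^{-3}$. An active pair with $\phi=\phi'$ has a height difference greater than $\tau=T-w$ in absolute value. Put $\alpha=\tau/(p\ell)\le\eta$. The remaining entries are at most
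\begin{equation}\label{eq:tilt}
e^{-2\alpha\tau}\sum_{\epsilon,\epsilon'=\pm1}e^{\alpha\Psi(\omega)}P(\omega,\omega')e^{-\alpha\Psi(\omega')},\qquad\Psi=\epsilon\theta_{\bm s}+\epsilon'\theta_{\bm s'} .
\end{equation}
Each of the four matrices in the sum is a tensor product. The factor for $\phi$ has norm one. The factor for coordinate $j$ is $\bm A_j=(1-\eta)\,\mathrm{Id}+\eta\bm u\bm v^\top$, where
\[
u(x,y)=\frac{e^{\alpha f(x,y)}}{\sqrt{2N}},\qquad v(x,y)=\frac{e^{-\alpha f(x,y)}}{\sqrt{2N}},\qquad f(x,y)=\frac{y(\epsilon s_{j,x}+\epsilon's'_{j,x})}2\in\{0,\pm1\}.
\]
Let $\nu_j$ be the fraction of $x$ with $f\ne0$. Then $\langle\bm u,\bm v\rangle=1$ and $\|\bm u\|^2=\|\bm v\|^2=Z$, where $Z=1+\nu_j(\cosh2\alpha-1)$. The largest eigenvalue of $\bm u\bm v^\top+\bm v\bm u^\top$ is $1+Z$. Expanding $\bm A_j^\top\bm A_j$ gives
\[
\|\bm A_j\|^2\le(1-\eta)^2+\eta(1-\eta)(1+Z)+\eta^2Z^2=1+\eta(Z-1)(1+\eta Z).
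\]
Thus $\log\|\bm A_j\|\le(1+O(\eta))\eta\nu_j\alpha^2$. For a typical pair, $\sum_j\nu_j\le(1+\eta)\ell/2$, so the matrix \eqref{eq:tilt} has norm at most $4\exp\{-2\alpha\tau+(1+O(\eta))p\ell\alpha^2\}$. Since $\tau^2/(p\ell)=2(1-2/k)^2I$, there is an absolute constant $C_1$ with
\[
\|\bm B_{\bm s,\bm s'}\|\le d^{-3}+\exp\big\{-\big(2(1-2/k)^2-C_1\eta\big)I\big\}.
\]

Choose $b$ so that $(2(1-2/k)^2-C_1\eta)\eta^3b/4=1+3\eta$. The bound on the norm follows. Because $(1-1/k)^2/(2(1-2/k)^2)=1-\kappa_K$, inequality \eqref{eq:delta} becomes $\log(1/\delta)\le(1-\kappa_K+O(\eta))\log d$. It remains to take $\eta$ small.
\end{proof}

From now on $\eta$ and $b$ are fixed, $c$ is sufficiently small in terms of $K,\kappa,\kappa',\eta,b$, and $n$ is large. Write $r=\log n/\log d\ge1/c$, so that $D=e^{cr}$. The definitions give $|\Omega|\le n^{\eta/24}$, $N\ge e^{\eta r/(50b)}$ and $P(\omega,\omega')\ge d^{-3}\eta^\ell/|\Omega|$. It follows that
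\begin{equation}\label{eq:params}
g\ge\frac r{12},\quad(4d)^g\le n^{0.1},\quad m\ge n^{0.99},\quad P(\omega,\omega')\ge n^{-0.01},\quad\frac{\eta^2\ell N}2\ge5D\log n .
\end{equation}

\subsection{Proof of part (i)}

Each node of $G_0$ has expected degree $d\ge\log^4n$, so the maximum degree is at most $2d$ with probability $1-o(1)$.

Few edges are deleted. The matrix of edge probabilities has rank at most $2|\Omega|$ and norm $d$. Taking traces of its powers, the expected number of edges on cycles shorter than $g$ is at most $2|\Omega|gd^g\le n^{0.11}$. If two such cycles share a node, their union contains a tree on $t\le2g$ nodes and two further edges between these nodes. There are at most $4^t$ shapes of rooted trees, and each edge probability is at most $n^{-0.98}$. The expected number of these configurations is at most
\[
\sum_{t\le2g}n(4d)^t\,(t^2n^{-0.98})^2=o(1).
\]
Hence, with probability $1-o(1)$, at most $n^{0.2}$ edges are deleted in total, and at most two at any node.

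A \emph{cell} is the set of nodes with a given side, type and value of $z_u$. With probability $1-o(1)$, all cells have size $(1+o(1))m/2\ge m/3$. Fix such a $\bm z$ and any $\bm s$. For each side and each choice of $(x_j,y_j)_{j\le\ell}$, every color is given by exactly one $\phi$. Each community $C$ is therefore a union of cells, meets both sides, and has size $(1+o(1))n/K$.

Let $\emptyset\ne S\subsetneq C$ and $t=\min\{|S|,|C\setminus S|\}$. Call a cell of $C$ \emph{inside} if more than half of it lies in $S$. If no cell is inside, each node of $S$ has in expectation at least $d\delta/6$ neighbors in $C\setminus S$. If all cells are inside, the same holds with $S$ and $C\setminus S$ exchanged. In both cases the cut has expected size at least $td^{\kappa'}/6$ in $G_0$. Otherwise, there are two cells on opposite sides of which exactly one is inside, and the expected size is at least $(m/6)^2\,d\,n^{-0.01}/m\ge n^{0.9}$.

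By Lemma~\ref{lem:cuts} and the bounds on deleted edges, with probability $1-o(1)$ all these cuts satisfy, in $G$,
\[
e(S,C\setminus S)\ge\min\{td^{\kappa'}/13,\ n^{0.8}\}\ge d^c\max\{d^c,(2dt)^\kappa\}.
\]
The last step uses $c\le(\kappa'-\kappa)/3$ and $\kappa<1/2$. Since $\min\{\out(S),\out(C\setminus S)\}\le2dt$, this gives cohesion and $d^\kappa$-edge-connectivity. The failure probability is $o(1)$ jointly over $(G_0,\bm s,\bm z)$, and Markov's inequality gives the conditional statement in part (i).

\subsection{Counting active subgraphs}

For an edge set $H$, let $\pi(H)$ be the probability over $\bm s$ that all its edges are active. Let $\Sigma_0$ be the sum of $d^{\eta|H|}\pi(H)^2$ over nonempty even $H\subseteq G$ with $|H|\le D$. Let $\Sigma_{uv}$ be the same sum over those $H\subseteq G$ with $|H|\le D$ whose nodes of odd degree are exactly $u$ and $v$.

\begin{lemma}\label{lem:count}
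With probability $1-o(1)$ over $G$, we have $\Sigma_0\le n^{-\eta/30}$ and $\sum_{u<v}\Sigma_{uv}\le n^{3/2}$.
\end{lemma}

\begin{proof}
The square $\pi(H)^2$ is the probability that $H$ is active under two independent copies $\bm s$ and $\bm s'$. By Hoeffding's inequality and \eqref{eq:params}, the pair is atypical with probability at most $2e^{-\eta^2\ell N/2}\le n^{-4D}$. The sum of $d^{\eta|H|}$ over all $H$ with $|H|\le D$ is at most $n^{3D}$. Atypical pairs thus contribute at most $1/n$ to either quantity.

Fix a typical pair. Let $W_{uv}$ be the probability that $uv$ is an edge of $G_0$ if $uv$ is active under both copies, and zero otherwise. The symmetric matrix $\bm W$ has rank at most $2|\Omega|$ and norm $d\|\bm B_{\bm s,\bm s'}\|\le d^{-2\eta}$. A given $H$ is contained in $G_0$ and active under both copies with probability $W^H$.

If $H\subseteq G$, each even component of $H$ has at least $g$ edges and is traversed by a closed trail. The sum of $d^{\eta|H|}W^H$ over connected even $H$ with at least $g$ edges is at most
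\[
\sum_{j\ge g}d^{\eta j}\tr(\bm W^j)\le4|\Omega|d^{-\eta g}\le4n^{-\eta/24}=:\gamma .
\]
Summing over the number of components, the expectation of $\Sigma_0$ over $G_0$ is at most $\sum_{i\ge1}\gamma^i+1/n=O(n^{-\eta/24})$.

If $H$ has exactly two nodes of odd degree, one component is traversed by an open trail and the others are even. Open trails contribute at most $\sum_{j\ge1}d^{\eta j}\bm 1_n^\top\bm W^j\bm 1_n\le2nd^{-\eta}$, where $\bm 1_n$ is the vector of ones. The expectation of $\sum_{u<v}\Sigma_{uv}$ is therefore at most $2nd^{-\eta}\sum_{i\ge0}\gamma^i+1/n\le n$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of parts (ii) and (iii)}

Fix a graph $G$ that satisfies Lemma~\ref{lem:count} and has maximum degree at most $2d$. For $e=uv$, put
\[
Y_e=2(a_e+1/4),\qquad V_e=z_uz_v\,\mathbf 1(e\text{ is active}),
\]
so that $\bbE(Y_e\mid\bm s,\bm z)=V_e$. Averaging over $\bm z$ shows that $\bbE V^H=\pi(H)$ for even $H$ and $\bbE V^H=0$ otherwise. Since the signs take two values, a polynomial of degree at most $D$ can be written as $f=\sum_{|H|\le D}f_HY^H$.

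Under $\bbE_0$, the $Y_e$ are independent and centered with variance $15/4$. Hence $\Var_0f\ge\sum_{H\ne\emptyset}f_H^2$, and
\[
|\bbE f-\bbE_0f|=\Big|\sum_{H\ne\emptyset}f_H\,\bbE V^H\Big|\le\sqrt{\Sigma_0\Var_0f}.
\]
This proves part (iii).

For part (ii), fix $u<v$ and write $M=M_{uv}-\bbE M_{uv}$. We first derive the bound of \citet{schramm2022} in the form needed here. Let the $\zeta_e$ be independent of each other and of $(\bm s,\bm z)$, equal to $1$ and $-1$ with probability $1/8$ each, and zero otherwise. Because $|\mu_e|\le3/4$, we may generate $a_e$ as $\zeta_e$ when $\zeta_e\ne0$, and as a fresh sign of mean $4\mu_e/3$ otherwise. The functions $(2\zeta)^F$, indexed by edge sets $F$, are orthonormal, and $\bbE(2\zeta_eY_e\mid\bm s,\bm z)=1$. By Bessel's inequality,
\[
\bbE f^2\ge\sum_{|F|\le D}c_F^2,\qquad\text{where}\quad c_F=\bbE\big[f\,(2\zeta)^F\big]=\sum_{H\supseteq F}f_H\,\bbE V^{H\setminus F}.
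\]
Define $\psi_H$ recursively by $\sum_{F\subseteq H}\psi_F\,\bbE V^{H\setminus F}=\bbE[MV^H]$. Then $\bbE[fM]=\sum_F\psi_Fc_F$, and completing the square gives
\begin{equation}\label{eq:sw}
\bbE(f-M)^2\ge\Var(M_{uv})-\sum_{|H|\le D}\psi_H^2 .
\end{equation}
Since $\bbE M=0$, we have $\psi_\emptyset=0$, and unfolding the recursion gives
\begin{equation}\label{eq:psi}
\psi_H=\sum_{j\ge0}\ \sum_{(H_0,\dots,H_j)}(-1)^j\,\bbE[MV^{H_0}]\prod_{i=1}^j\bbE V^{H_i}.
\end{equation}
The inner sum runs over ordered partitions of $H$ into nonempty blocks. Now $M_{uv}$ is $(1+z_uz_v)/2$ times a function of $\bm s$. A term therefore vanishes unless $H_1,\dots,H_j$ are even and the set of odd nodes of $H_0$ is $\emptyset$ or $\{u,v\}$. Call such a partition \emph{admissible}. Its term has absolute value at most $\prod_{i=0}^j\pi(H_i)$.

We claim that a nonempty $H\subseteq G$ with $|H|\le D$ has at most $2d\cdot d^{\eta|H|}$ admissible partitions. A graph with average degree $t\ge2$ and no cycle shorter than $g$ has at least $(t-1)^{g/2-1}$ nodes \citep{alon2002}. The graph $H$ has at most $2D$ nodes, and $(2D)^{1/(g/2-1)}\le e^{60c}\le1+\eta$. Hence its average degree is at most $2+\eta$. If that average is at least $2$, then $H$ has at most $|H|$ nodes. In all cases, summing over the nodes of $H$,
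\begin{equation}\label{eq:excess}
\sum_i(\deg_H(i)-2)\le\eta|H| .
\end{equation}

Given an admissible partition, pair the edges at each node so that paired edges lie in the same block. If $u$ and $v$ are odd, leave one edge of $H_0$ unpaired at each of them. A node of degree $t$ has at most $t^{(t-2)/2}$ pairings if $t$ is even, and at most $t^{(t-1)/2}$ if $t$ is odd. By \eqref{eq:excess}, there are at most $(2d)^{\eta|H|/2+1}$ systems of pairings. Each system splits $H$ into at most $|H|/g$ closed trails and at most one open trail, which lies in $H_0$. The partition is then determined by the block of each closed trail, which leaves at most $D^{|H|/g}\le2^{|H|}$ choices. The claim follows because $2(2d)^{\eta/2}\le d^\eta$.

Applying the Cauchy--Schwarz inequality to \eqref{eq:psi}, and then dropping the requirement that the blocks be disjoint, we obtain
\[
\sum_{|H|\le D}\psi_H^2\le2d\,(\Sigma_0+\Sigma_{uv})\sum_{j\ge0}\Sigma_0^{\,j}\le4d\,(\Sigma_0+\Sigma_{uv}).
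\]
By Lemma~\ref{lem:count}, the sum of the right side over $u<v$ is at most $n^{2-\eta/40}$.

Finally, $\bbE M_{uv}\le1/2$, so $\Var(M_{uv})\ge\bbE M_{uv}/2$. Every partition into $K$ blocks has $\sum_{u<v}M_{uv}\ge n^2/(2K)-n/2$. Thus $\sum_{u<v}\Var(M_{uv})\ge n^2/(4K)-n/4$. Summing \eqref{eq:sw} over $u<v$ with $f=f_{uv}-\bbE M_{uv}$ proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:alg}}

The constants in $O(\cdot)$ are absolute. Each edge stays unread to the end independently, with probability $(1-q)^{J(J+1)}\ge1/2$. By Lemma~\ref{lem:cuts}, with probability at least $1-n^{-6}$, the set $U$ always contains at least a quarter of every cut within a community. We analyze a round that begins with this property and with every group contained in a community.

Condition on the history before a probe. The variables $\xi_e=\tilde a_e-\mu_e$, $e\in F$, are independent and centered, with $|\xi_e|\le2/q$ and variance at most $1/q$. Let $X^*_{SS'}$ be the indicator that $S$ and $S'$ lie in the same community. This matrix is feasible in \eqref{eq:sdp}. With $\err=\sum_{e\in F}|X_e-X_e^*|$, the margin and near optimality give
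\begin{equation}\label{eq:basic}
h\err\le\sum_{e\in F}\mu_e(X_e^*-X_e)\le\sum_{e\in F}\xi_e(X_e-X_e^*)+\frac h{16}.
\end{equation}
A \emph{mistake} is a friendly edge with $X_e<1/2$ or a hostile edge with $X_e\ge1/2$. There are at most $2\err$ mistakes.

\paragraph{Trimming.} The multigraph $F$ has at most $n^{2|\mathcal S|}$ maximal spanning forests. By Kirchhoff's formula, deleting an edge of resistance $\rho<1$ multiplies this number by $1-\rho$. Deleting a bridge leaves it unchanged and happens at most $|\mathcal S|$ times. A trim thus deletes at most $3|\mathcal S|R^{-1}\log n$ edges. All the trims in a round delete $O(|\mathcal S|h^{-2}\log^5n)$ edges.

\paragraph{Trimmed probes.} Let $\bm\Lambda_e$ be the Laplacian of the edge $e$, let $\bm\Lambda=\sum_{e\in F}\bm\Lambda_e$, and take inverses on the range of $\bm\Lambda$. After a trim, each $\bm Z_e=\xi_e\bm\Lambda^{-1/2}\bm\Lambda_e\bm\Lambda^{-1/2}$ has norm at most $B=2R/q$, and $\|\sum_e\bbE\bm Z_e^2\|\le v=R/q$. The matrix Bernstein inequality \citep{tropp2012} states that
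\[
\bbP\Big(\Big\|\sum_e\bm Z_e\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
\]
For $t=h/20$, this is at most $2n^{-4}$. Since $\langle\bm\Lambda_e,\bm X\rangle=2(1-X_e)$, outside this event
\begin{equation}\label{eq:relative}
\Big|\sum_{e\in F}\xi_e(1-X_e)\Big|\le\frac h{20}\sum_{e\in F}(1-X_e)
\end{equation}
for every positive semidefinite $\bm X$ with unit diagonal.

Let $Q$ be the number of hostile edges in $F$. Applying \eqref{eq:relative} to $\bm X$ and $\bm X^*$ in \eqref{eq:basic} gives $\err\le(2Q+\err)/20+1/16$. The number of mistakes is an integer no larger than $0.22Q+0.14$, and hence at most $Q/2$. Each trimmed probe therefore at least halves $Q$. After $J$ of them no hostile edge remains, so the round never merges different communities.

\paragraph{Light groups.} Let $\Phi$ be the number of friendly edges in $F$ at the start of the round, and suppose that $\Phi>0$. Call a group $S$ in a community $C$ \emph{light} if $S\ne C$ and $\out(S)\le\out(C\setminus S)$, and \emph{heavy} otherwise. Each community has at most one heavy group, so a light group exists. Write $e_S=e(S,C\setminus S)$. Then $e_S\ge L^2$ for light $S$, and $\sum_{S\text{ light}}e_S\le8\Phi$. It follows that
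\begin{equation}\label{eq:light}
\Phi\ge L^2/8,\qquad|\mathcal S|\le16K\Phi/L^2 .
\end{equation}
For large $C_0$, the trims of the round therefore delete at most $\Phi/4$ edges.

\paragraph{The first probe in part (i).} A light group has degree at most $d_S=e_S+\out(S)$, and cohesion gives $d_S\le2e_S^2/L^2$. Hence $W=\sum_{S\text{ light}}\sqrt{d_S}\le12\Phi/L$. Divide the light groups into $O(\log n)$ nonempty classes, within each of which $d_S$ varies by a factor of at most two. For such a class, put $W_{\mathcal A}=\sum_{S\in\mathcal A}\sqrt{d_S}$. The heavy groups form one more class, for which we put $W_{\mathcal A}=0$.

Take classes $\mathcal A$ and $\mathcal B$, possibly equal but not both heavy. Let $F'$ be the edges of $F$ between them, each oriented from $\mathcal A$ to $\mathcal B$, and let $t=|\mathcal A|+|\mathcal B|$. A light class satisfies $|\mathcal A||F'|\le2W_{\mathcal A}^2$, and the heavy class has at most $K$ members. Thus $t|F'|\le4K(W_{\mathcal A}+W_{\mathcal B})^2$.

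Grothendieck's inequality states that the maximum of a real bilinear form over inner products of unit vectors is at most twice its maximum over signs. Combine it with Bernstein's inequality and a union bound over the $2^t$ choices of signs. With probability $1-O(n^{-4})$, every feasible $\bm X$ satisfies
\[
\Big|\sum_{e\in F'}\xi_eX_e\Big|=O\Big(\sqrt{t|F'|q^{-1}\log n}+tq^{-1}\log n\Big).
\]
Summed over pairs of classes, these bounds give $O(\sqrt K\,W\log^{5/2}n+|\mathcal S|\log^4n)$.

The remaining edges join two heavy groups and are hostile. If two heavy groups are joined by $t$ edges, Bernstein's inequality bounds the sum of $\xi_e$ over them by $ht/2+O(h^{-1}\log^3n)$, with probability $1-O(n^{-4})$. These edges share one value $X_e\in[0,1]$ and have $X_e^*=0$. All such pairs together contribute at most $h\err/2+O(K^2h^{-1}\log^3n)$ to \eqref{eq:basic}. Therefore
\[
\err=O\Big(\frac{\sqrt K\,W\log^{5/2}n}{h}+\frac{|\mathcal S|\log^4n}{h}+\frac{K^2\log^3n}{h^2}\Big).
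\]
By \eqref{eq:light} and the bound on $W$, this is at most $\Phi/32$ for large $C_0$. The first probe makes at most $\Phi/16$ mistakes.

\paragraph{The first probe in part (ii).} Label the groups by $z_S=\pm1$ according to their community. The matrix $\bm z\bm z^\top$ is feasible, and $X'_{SS'}=z_Sz_{S'}X_{SS'}$ is positive semidefinite with unit diagonal. Recall that $\chi_e$ is $1$ on friendly edges and $-1$ on hostile edges. Near optimality and \eqref{eq:relative}, with $\chi_e\xi_e$ in place of $\xi_e$, give
\[
h\sum_{e\in F}(1-X_e')\le\frac h{20}\sum_{e\in F}(1-X_e')+\frac h{16}.
\]
Thus $\chi_eX_e=X'_e>1/2$ for every $e\in F$, and there is no mistake.

\paragraph{Conclusion.} In both parts, the first probe discards at most $\Phi/16$ friendly edges by mistake and leaves $Q\le\Phi/16$. The later probes discard at most $Q/2+Q/4+\dots\le\Phi/16$ more, and the trims at most $\Phi/4$. Every other friendly edge is read or ends inside a merged group. So $\Phi$ at least halves in each round and is zero after $J$ rounds. Since $U$ still meets every cut within a community, the groups are then exactly the communities. Each of the $O(\log^2n)$ probes fails with probability $O(n^{-2})$, which proves the theorem. \qed

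\begin{thebibliography}{99}
\small

\bibitem[Abbe et~al.(2014)]{abbe2014}
Abbe, E., Bandeira, A.~S., Bracher, A., and Singer, A. (2014). Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. \emph{IEEE Transactions on Network Science and Engineering}, 1(1):10--22.

\bibitem[Abbe and Sandon(2015)]{abbe2015}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{Symposium on Foundations of Computer Science}, pages 670--688.

\bibitem[Alon et~al.(2002)]{alon2002}
Alon, N., Hoory, S., and Linial, N. (2002). The Moore bound for irregular graphs. \emph{Graphs and Combinatorics}, 18:53--57.

\bibitem[Cartwright and Harary(1956)]{cartwright1956}
Cartwright, D. and Harary, F. (1956). Structural balance: A generalization of Heider's theory. \emph{Psychological Review}, 63(5):277--293.

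\bibitem[Chen et~al.(2016)]{chen2016}
Chen, Y., Suh, C., and Goldsmith, A.~J. (2016). Information recovery from pairwise measurements. \emph{IEEE Transactions on Information Theory}, 62(10):5881--5905.

\bibitem[Chen et~al.(2026)]{chen2026}
Chen, Y., Tang, W., and Zhu, J. (2026). Balanced stochastic block model for community detection in signed networks. arXiv:2602.14942.

\bibitem[Chen and Xu(2016)]{chenxu2016}
Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17(27):1--57.

\bibitem[Combes and Thomas(1973)]{combes1973}
Combes, J.~M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics}, 34:251--270.

\bibitem[Davis(1967)]{davis1967}
Davis, J.~A. (1967). Clustering and structural balance in graphs. \emph{Human Relations}, 20(2):181--187.

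\bibitem[Decelle et~al.(2011)]{decelle2011}
Decelle, A., Krzakala, F., Moore, C., and Zdeborov\'a, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Physical Review E}, 84:066106.

\bibitem[Diakonikolas and Kane(2022)]{diakonikolas2022}
Diakonikolas, I. and Kane, D.~M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{Conference on Learning Theory}.

\bibitem[Dinur et~al.(2009)]{dinur2009}
Dinur, I., Mossel, E., and Regev, O. (2009). Conditional hardness for approximate coloring. \emph{SIAM Journal on Computing}, 39(3):843--873.

\bibitem[Erd\H{o}s(1959)]{erdos1959}
Erd\H{o}s, P. (1959). Graph theory and probability. \emph{Canadian Journal of Mathematics}, 11:34--38.

\bibitem[Gu\'edon and Vershynin(2016)]{guedon2016}
Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields}, 165:1025--1049.

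\bibitem[Guruswami et~al.(2023)]{guruswami2023}
Guruswami, V., Hsieh, J.-T., Kothari, P.~K., and Manohar, P. (2023). Efficient algorithms for semirandom planted CSPs at the refutation threshold. In \emph{Symposium on Foundations of Computer Science}. arXiv:2309.16897.

\bibitem[Heider(1946)]{heider1946}
Heider, F. (1946). Attitudes and cognitive organization. \emph{The Journal of Psychology}, 21(1):107--112.

\bibitem[Hopkins and Steurer(2017)]{hopkins2017}
Hopkins, S.~B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: Community detection and related problems. In \emph{Symposium on Foundations of Computer Science}.

\bibitem[Karger(1999)]{karger1999}
Karger, D.~R. (1999). Random sampling in cut, flow, and network design problems. \emph{Mathematics of Operations Research}, 24(2):383--413.

\bibitem[Karger and Stein(1996)]{karger1996}
Karger, D.~R. and Stein, C. (1996). A new approach to the minimum cut problem. \emph{Journal of the ACM}, 43(4):601--640.

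\bibitem[Luo and Gao(2024)]{luo2024}
Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{The Annals of Statistics}, 52(5).

\bibitem[Makarychev et~al.(2015)]{makarychev2015}
Makarychev, K., Makarychev, Y., and Vijayaraghavan, A. (2015). Correlation clustering with noisy partial information. In \emph{Conference on Learning Theory}. arXiv:1406.5667.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{The Annals of Statistics}, 34(5):2326--2366.

\bibitem[Mathieu and Schudy(2010)]{mathieu2010}
Mathieu, C. and Schudy, W. (2010). Correlation clustering with noisy input. In \emph{Symposium on Discrete Algorithms}.

\bibitem[Schramm and Wein(2022)]{schramm2022}
Schramm, T. and Wein, A.~S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{The Annals of Statistics}, 50(3):1833--1858.

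\bibitem[Sohn and Wein(2025)]{sohn2025}
Sohn, Y. and Wein, A.~S. (2025). Sharp phase transitions in estimation with low-degree polynomials. In \emph{Symposium on Theory of Computing}.

\bibitem[Tang and Zhu(2025)]{tang2025}
Tang, W. and Zhu, J. (2025). Population-level balance in signed networks. \emph{Journal of the American Statistical Association}, 120(550):751--763.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Wang et~al.(2022)]{wang2022}
Wang, X., Wang, P., and So, A.~M.-C. (2022). Exact community recovery over signed graphs. arXiv:2202.12255.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, Y., Ye, S., Zhang, J., and Wang, J. (2025). Community detection in heterogeneous signed networks. arXiv:2512.06428.

\bibitem[Yun and Proutiere(2016)]{yun2016}
Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. In \emph{Advances in Neural Information Processing Systems}.

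\end{thebibliography}
\end{document}
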